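\documentclass[american]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{babel}
\journal{}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\begin{frontmatter}
\title{Necessary and sufficient conditions on the mean\\
in the Heuristic Rating Estimation method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
The Heuristic Rating Estimation (HRE) method sets each unknown weight equal
to a mean of the estimates given by pairwise comparisons. With the geometric
mean it always has a positive solution, and with the arithmetic mean it does
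not. We characterize all symmetric, monotone and homogeneous means for which
HRE is solvable for every irreducible reciprocal matrix, complete or not. A
robust mean has this property if and only if it is variational, that is, it
minimizes an even convex loss of the logarithmic deviations. For complete
matrices, and means that depend continuously on the frequencies of their
arguments, we prove a dichotomy. If the mean is variational, one reference
alternative always gives a solution with an error bound independent of the
number of alternatives. Otherwise, on some matrices with bounded entries, a
positive fraction of all alternatives must be references to keep the ratios
of the weights bounded. For strictly increasing means and complete matrices
of any fixed order $n\geq5$ we also determine when HRE with one reference is
Pareto efficient, and when it is independent of the choice of the reference.
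\end{abstract}
\end{frontmatter}

\section{Introduction}

Pairwise comparison (PC) methods turn judgments of the form ``$a_i$ is
$c_{ij}$ times as good as $a_j$'' into weights of alternatives. The best
known of them is the Analytic Hierarchy Process \cite{Saaty}, in which all the
weights are unknown. The Heuristic Rating Estimation (HRE) method of
Ku{\l}akowski \cite{K14} is designed for problems in which some alternatives,
called references, already have weights. Each comparison provides an estimate
$c_{ij}w(a_j)$ of an unknown weight $w(a_i)$, and HRE requires $w(a_i)$ to be
the mean of these estimates. The unknown weights depend on one another, so
this requirement is a system of equations, which may have no positive
solution.

Two means have been studied. For the arithmetic mean, Ku{\l}akowski
\cite{K16} proved solvability when Koczkodaj's index is small, and conditions
for incomplete matrices were given in \cite{KKSM}. Szybowski, Ku{\l}akowski
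and Mazurek \cite{SKM} obtained sharp thresholds for the invertibility of the
system in terms of the indices of Saaty and Harker. For the geometric mean no
threshold is needed. The solution always exists and minimizes the logarithmic
least squares error \cite{KGW,KKSM,SKM}; see \cite{KPS} for a statistical
treatment.

These results rely on the linearity of the two systems, and they do not say
which property of a mean makes the method work. The question has a practical
side, since a decision-maker who distrusts extreme judgments may prefer a
median or a trimmed mean. One might expect the relevant property to be the
identity $M(1/v)=1/M(v)$, which the geometric mean has and the arithmetic mean
lacks. This is not so. A trimmed geometric mean satisfies the identity, yet
it fails on seven alternatives with arbitrarily small inconsistency
(Example~\ref{ex:olympic}).

The aim of this paper is to answer the question for symmetric, monotone and
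homogeneous means. The answer involves the means that minimize an even convex
loss on the logarithmic scale. We call them \emph{variational}; in statistics
they are Huber's M-estimators of location \cite{Huber}. There are three
results.
\begin{itemize}
\item For complete matrices and regular means (Definition~\ref{def:regular}),
the worst-case number of references needed to obtain bounded weights from
bounded judgments is either one or proportional to the number of
alternatives. It is one exactly for the variational means
(Theorem~\ref{thm:dichotomy}).
\item For strictly increasing means and complete matrices of one fixed order
$n\geq4$, the outcome is independent of the choice of a single reference only
if the mean is variational on lists of length $n-1$. For $n\geq5$ we also
characterize Pareto efficiency (Theorem~\ref{thm:fixed}).
\item When incomplete matrices are allowed, we characterize the means for
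which HRE is always solvable, with no regularity assumption
(Theorem~\ref{thm:all}). Among robust means they are exactly the variational
ones (Corollary~\ref{cor:robust}).
\end{itemize}
Thus the solvability and the optimality of the geometric HRE are instances of
a general equivalence. For a robust mean, the heuristic is always applicable
exactly when each of its equations is a minimization of one common convex
error function.

Two other lines of research are close to ours. Nonlinear Perron--Frobenius
theory gives existence criteria for positive eigenvectors of a given monotone
homogeneous map \cite{GG,AGH,Lins}. Lemma~\ref{lem:escape} and its use for
absorbing means are standard arguments of that theory. Our main concern is
the converse question of what solvability for all reciprocal matrices forces
on the mean. P\'ales \cite{Pales} and Barczy and P\'ales \cite{BP}
characterized quasideviation means and generalized M-estimators. Their key
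axiom is that the mean of two pooled samples lies between the two separate
means. Like \cite{BP}, we obtain the generating function by a separation
argument. We make no assumption about pooling, and instead build an
unfavorable PC matrix whenever the separation fails.

Section~\ref{sec:prelim} contains the definitions and tools.
Section~\ref{sec:complete} deals with complete matrices and
Section~\ref{sec:incomplete} with incomplete ones. A summary closes the paper.

\section{Preliminaries}\label{sec:prelim}

\subsection{Pairwise comparisons and means}

We identify the alternatives with $1,\dots,n$. A \emph{PC matrix}
$C=[c_{ij}]$ has, for each pair, either $c_{ij}=1/c_{ji}>0$ or
$c_{ij}=c_{ji}={?}$, and $c_{ii}=1$. Let $N_i$ be the set of $j\neq i$ for
which $c_{ij}$ is known. All PC matrices are assumed to be irreducible, that
is, the graph of known comparisons is connected. The alternatives are split
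into nonempty sets $U$ (unknown) and $K$ (references). An \emph{input}
consists of $C$, this partition, and weights $w_j>0$ for $j\in K$.

\begin{defn}
A \emph{mean} $M$ assigns a positive number to every finite nonempty list of
positive numbers. It is symmetric, nondecreasing in each argument, homogeneous
($M(\lambda v)=\lambda M(v)$ for $\lambda>0$), and $M(1,\dots,1)=1$. A
\emph{solution of HRE} with the mean $M$ is a positive vector $w$ that has the
given reference weights and satisfies
\begin{equation}\label{eq:hre}
w_i=M(c_{ij}w_j:\ j\in N_i)\qquad\text{for } i\in U.
\end{equation}
\end{defn}

The arithmetic and geometric means give the methods of \cite{KKSM,SKM}.
Comparisons between two references do not enter (\ref{eq:hre}).

We work with logarithms. Put $x_i=\ln w_i$, $b_{ij}=\ln c_{ij}$ and
$m(y)=\ln M(e^{y_1},\dots,e^{y_d})$. Then $m(y+t)=m(y)+t$, where $t$ is added
to every entry. Together with monotonicity, this makes $m$ Lipschitz with
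constant $1$ in the maximum norm. The \emph{residuals} are
\[
e_{ij}=b_{ij}+x_j-x_i=-e_{ji},\qquad e_i=(e_{ij}:\ j\in N_i),
\]
and (\ref{eq:hre}) says that $m(e_i)=0$ for $i\in U$.

The \emph{dual} mean is $m^*(y)=-m(-y)$. Changing the signs of all $b_{ij}$
and $x_i$ turns a problem for $m$ into an equivalent problem for $m^*$.

\begin{rem}\label{rem:min}
If $i\in U$ minimizes $x_i$ over $U$, then $e_{ij}\geq b_{ij}$ for all
$j\in N_i\cap U$.
\end{rem}

\subsection{Variational means}

\begin{defn}
A mean is \emph{variational} if there is an even, convex and nonconstant
\emph{loss} $\varphi:\R\to\R$ such that, for every list $y$, the number $m(y)$
is a minimizer of $t\mapsto\sum_j\varphi(y_j-t)$.
\end{defn}

The loss $t^2$ gives the geometric mean. A mean with the loss $|t|$ is called
a \emph{median}. For a function $\psi$ and a list $y$ we write
$\psi[y]=\sum_j\psi(y_j)$.

\begin{defn}
Let $\psi:\R\to\R$ be odd, nondecreasing and not identically zero. It is an
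\emph{upper score} of a mean if $m(y)>0$ implies $\psi[y]\geq0$. It is a
\emph{lower score} if $m(y)<0$ implies $\psi[y]\leq0$.
\end{defn}

Duality exchanges the two notions.

\begin{lem}\label{lem:scores}
A mean is variational if and only if it has an upper score and a lower score.
If $\varphi$ is its loss, then $(\varphi'_++\varphi'_-)/2$ is a score of both
kinds.
\end{lem}

\begin{proof}
Let $\varphi$ be a loss, $\psi=(\varphi'_++\varphi'_-)/2$ and
$\Phi(t)=\sum_j\varphi(y_j-t)$. If $m(y)>0$, then both one-sided derivatives
of $\Phi$ at $0$ are nonpositive. Their average is $-\psi[y]$, so $\psi$ is an
upper score. In the same way it is a lower score.

Conversely, let $\psi^+$ be an upper and $\psi^-$ a lower score. The set $D$
of their common continuity points is symmetric and has a countable
complement. Choose $u\in D$ at which both are positive, and rescale them so
that $\psi^\pm(u)=1$.

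Suppose that $y$ has entries in $D$ and $\psi^-[y]>0$. Then $m(y)\geq0$, so
$\psi^+[y+\varepsilon]\geq0$ for all $\varepsilon>0$, and hence
$\psi^+[y]\geq0$. If we had $\psi^-(t)>p/q>\psi^+(t)$ for some $t\in D$ and
integers $p$ and $q\geq1$, then the list of $q$ copies of $t$ and $|p|$ copies
of $-u\sgn p$ would contradict this. Hence $\psi^-\leq\psi^+$ on $D$. Both
functions are odd, so they are equal on $D$.

Put $\varphi(t)=\int_0^t\psi^+(s)\,ds$. This function is even, convex and
nonconstant. For almost all $t$ we have
$\Phi'(t)=-\psi^+[y-t]=-\psi^-[y-t]$, which is nonpositive for $t<m(y)$ and
nonnegative for $t>m(y)$. Thus $m(y)$ minimizes $\Phi$.
\end{proof}

\subsection{Some auxiliary facts}

The first lemma is the source of our unfavorable matrices. For
$s\in(0,\infty]$ and $t\in[-\infty,\infty]$, let $\psi_s(t)=\sgn t$ if
$|t|\geq s$, and $\psi_s(t)=0$ otherwise.

\begin{lem}\label{lem:alt}
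Let $\mathcal Y$ be a finite family of lists with entries in
$[-\infty,\infty)$. Let $F\neq\emptyset$ be the set of absolute values of
their nonzero entries. Then one of the following holds.
\begin{enumerate}
\item[(a)] Some convex combination $\psi$ of the functions $\psi_s$, $s\in F$,
satisfies $\psi[y]\geq0$ for all $y\in\mathcal Y$.
\item[(b)] There is a finite sequence of lists, each obtained from a member of
$\mathcal Y$ by increasing some (or none) of its entries, with the following
property. Two distinguished entries, lying in different lists, equal
$-\max F$. All the other entries of the sequence are finite and can be split
into pairs with sum zero.
\end{enumerate}
\end{lem}

\begin{proof}
If (a) fails, von Neumann's minimax theorem gives numbers $\beta_y\geq0$ with
$\sum_y\beta_y\psi_s[y]<0$ for all $s\in F$. The inequalities are strict, so
we may take the $\beta_y$ to be integers. Take $\beta_y$ copies of each list
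$y$. For every $s\in F$, these lists together have more entries $\leq-s$ than
entries $\geq s$.

Let $p_1\geq\dots\geq p_r$ be their positive entries and
$q_1\leq q_2\leq\cdots$ their negative entries. Taking $s=\max F$ gives
$q_1=-\max F$, and taking $s=p_l$ gives $q_{l+1}\leq-p_l$. Distinguish $q_1$,
increase $q_{l+1}$ to $-p_l$ for $l=1,\dots,r$, and increase the remaining
negative entries to $0$. Finally, take two copies of the resulting sequence,
so that the zeros can be paired as well.
\end{proof}

\begin{lem}\label{lem:escape}
Suppose that HRE has no solution for some input. Then, for this problem or
its dual, there are a nonempty set $W\subseteq U$ and a sequence of vectors
$x$ along which, for all $i\in W$:
\begin{itemize}
\item $m(e_i)>0$;
\item $e_{ij}$ is bounded for $j\in N_i\cap W$;
\item $e_{ij}\to-\infty$ for $j\in N_i\setminus W$.
\end{itemize}
\end{lem}

\begin{proof}
Keep the reference coordinates fixed. For $\lambda>0$ the system
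\[
x_i=\frac1{1+\lambda}\,m(b_{ij}+x_j:\ j\in N_i),\qquad i\in U,
\]
has a solution by the contraction principle, and this solution satisfies
$m(e_i)=\lambda x_i$. Let $\lambda\to0$ along a sequence. A limit point of
these vectors would solve HRE. Hence, after passing to a subsequence and
possibly to the dual problem, $\max_ix_i\to\infty$. We may also assume that
the maximum is attained at a fixed index $i_0$, and that each difference
$x_{i_0}-x_i$ has a limit in $[0,\infty]$. Let $W$ be the set of $i$ for which
this limit is finite. For $i\in W$ we have $x_i\to\infty$, so $i\in U$ and
eventually $m(e_i)>0$. The other two properties follow from the definition of
$W$.
\end{proof}

We use two known results. The first is a special case of H\"older's theorem
for local semigroups \cite[Chapter~2, Theorem~4]{KLST}.

\begin{thm}\label{thm:holder}
Let $\oplus$ be a partially defined commutative operation on $(0,\infty)$ with
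the following properties.
\begin{enumerate}
\item[(H1)] If $s\oplus t$ is defined, then $s\oplus t>s$. Moreover, for
$s'\leq s$ and $t'\leq t$, the value $s'\oplus t'$ is defined and is at most
$s\oplus t$.
\item[(H2)] If $(r\oplus s)\oplus t$ is defined, then $r\oplus(s\oplus t)$ is
defined and equal to it.
\item[(H3)] For $s<u$ there is $t$ with $s\oplus t=u$.
\item[(H4)] No infinite sequence $s,\ s\oplus s,\ (s\oplus s)\oplus s,\dots$
is bounded.
\end{enumerate}
Then there is a strictly increasing $\psi:(0,\infty)\to(0,\infty)$ with
$\psi(s\oplus t)=\psi(s)+\psi(t)$ whenever $s\oplus t$ is defined.
\end{thm}

A positive vector $w$ is \emph{(Pareto) efficient} for a complete matrix $C$
if no positive $w'$ satisfies $|c_{ij}-w'_i/w'_j|\leq|c_{ij}-w_i/w_j|$ for all
$i,j$, with at least one strict inequality. The strong connectivity criterion
of Blanquero, Carrizosa and Conde \cite{BCC} can be stated as follows.

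\begin{thm}\label{thm:bcc}
A positive vector is inefficient for a complete PC matrix if and only if there
is a nonempty proper subset $W$ of the alternatives with $e_{ij}>0$ for all
$i\in W$ and $j\notin W$.
\end{thm}

\section{HRE with a general mean - the complete case}\label{sec:complete}

\subsection{The number of reference alternatives}

By a \emph{distribution} we mean a probability measure on $\R$ with finite
support and rational masses. We write $\delta_t$ for the unit mass at $t$,
$\check\mu$ for the reflection of $\mu$ about $0$, and $*$ for convolution. A
distribution is \emph{symmetric} if $\mu=\check\mu$.

\begin{defn}\label{def:regular}
A mean is \emph{regular} if the following two conditions hold.
\begin{enumerate}
\item[(R1)] The value $m(y)$ depends only on the distribution $\mu$ of the
entries of $y$. We then denote it by $m(\mu)$.
\item[(R2)] For all $\mu$ and $t\in\R$, we have
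$m((1-\eta)\mu+\eta\delta_t)\to m(\mu)$ as the rational number $\eta$
decreases to $0$.
\end{enumerate}
A regular mean is \emph{resistant} if, for each $\mu$, the convergence in (R2)
is uniform in $t$.
\end{defn}

Condition (R2) is a form of the asymptotic idempotency of \cite{BP}. All power
means are regular.

We write $\mu\succeq\nu$ if $\mu([t,\infty))\geq\nu([t,\infty))$ for all $t$.
Under (R1) this implies $m(\mu)\geq m(\nu)$, as one sees by representing both
distributions by sorted lists of the same length.

\begin{thm}\label{thm:dichotomy}
Let $M$ be a regular mean.
\begin{enumerate}
\item[(1)] Suppose that $M$ is variational with loss $\varphi$. For every
complete input, the function
\[
E=\sum_{i<j}\varphi\Bigl(\ln\frac{c_{ij}w_j}{w_i}\Bigr)
\]
of the unknown weights has a unique minimizer $w$, and $w$ solves HRE. It is
the only solution if $\varphi$ is differentiable. If a positive vector $v$ has
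the given reference weights and $S^{-1}\leq c_{ij}v_j/v_i\leq S$ for all
$i,j$, then
\[
S^{-2}\leq w_i/v_i\leq S^2\qquad\text{for all } i.
\]
\item[(2)] Suppose that $M$ is not variational. Then there are $S>1$ and
complete $n\times n$ matrices $C^{(n)}$ with entries in $[S^{-1},S]$ that have
the following property. For every $L\geq1$ there are $\theta>0$ and $n_0$ such
that, for $n\geq n_0$, HRE for $C^{(n)}$ has no solution with
$\max_iw_i/\min_iw_i\leq L$, for any choice of at most $\theta n$ references
and of their weights.

If $M$ is resistant, then $\theta$ and $n_0$ can be chosen independently of
$L$, so that there is no solution at all.
\end{enumerate}
\end{thm}

The matrices in (2) are built from blocks. A \emph{pattern} consists of
finitely many positive rational numbers $\alpha_i$ with sum $1$, and
distributions $\kappa_{ij}$ with $\kappa_{ji}=\check\kappa_{ij}$ for all
$i,j$. Its \emph{rows} are $\rho_i=\sum_j\alpha_j\kappa_{ij}$. The pattern is
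\emph{positive} if $m(\rho_i)>0$ for all $i$, and \emph{negative} if
$m(\rho_i)<0$ for all $i$.

\begin{lem}\label{lem:pattern}
A regular mean with no positive and no negative pattern is variational.
\end{lem}

\begin{proof}
Patterns with one block show that
\begin{equation}\label{eq:sym}
m(\sigma)=0\quad\text{for every symmetric distribution }\sigma.
\end{equation}

\emph{Step 1. No rational mixture of distributions with positive means is
symmetric.} Suppose that $\sigma=\sum_{i=1}^p\beta_i\mu_i$ is symmetric, where
the $\beta_i$ are positive rationals with sum $1$ and all $m(\mu_i)>0$. Choose
$0<\gamma<\min_im(\mu_i)$. Choose $T$ so that all $\mu_i$ are supported in
$[-T+2\gamma,T-2\gamma]$. For an even integer $q\geq2$ put
\[
\alpha=1/q,\qquad R=q^2/2-1,\qquad h=\gamma/R.
\]
Let $\nu$ be uniform on the $q^2-1$ points $-Rh,(-R+1)h,\dots,Rh$.

Define a pattern with one large block and $p$ small ones. Put
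$\alpha_0=1-\alpha$ and, for $1\leq i,j\leq p$,
\[
\alpha_i=\alpha\beta_i,\quad
\kappa_{00}=\sigma*\nu,\quad
\kappa_{i0}=\check\kappa_{0i}=(1-\alpha)\,\mu_i*\nu+\alpha\delta_{-T},\quad
\kappa_{ij}=\delta_0.
\]
For $i\geq1$ we have
\[
\rho_i\succeq(1-\alpha)^2\,\mu_i*\delta_{-\gamma}
+\bigl(1-(1-\alpha)^2\bigr)\delta_{-T}.
\]
By (R2), the mean of the right side tends to $m(\mu_i)-\gamma>0$ as
$q\to\infty$. Fix $q$ so large that $m(\rho_i)>0$ for all $i\geq1$.

Since $\sigma$ and $\nu$ are symmetric and $(R+1)h\leq2\gamma$, the remaining
row satisfies
\[
\rho_0=(1-\alpha^2)\,\sigma*\nu+\alpha^2\delta_T
\succeq\sigma*\bigl((1-\alpha^2)\nu+\alpha^2\delta_{(R+1)h}\bigr).
\]
The distribution in the last parentheses is uniform on the $q^2$ points
$-Rh,\dots,(R+1)h$. So the right side is a symmetric distribution shifted by
$h/2$, and (\ref{eq:sym}) gives $m(\rho_0)\geq h/2>0$. The pattern is
therefore positive, a contradiction.

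\emph{Step 2. There is an upper score.} For $t>0$ let $\ell(t)$ be the least
positive integer such that the list $y^t=(1,\dots,1,-t)$ with $\ell(t)$ ones
has a positive mean. It exists by (R2), and it is nondecreasing in $t$. Let
$\mathcal S$ be the set of odd nondecreasing functions $\psi:\R\to\R$ with
$\psi(1)=1$ and $\psi(t)\leq\ell(t)$ for $t>0$. By Tychonoff's theorem,
$\mathcal S$ is compact in the topology of pointwise convergence. Each
condition $\psi[y]\geq0$ is closed. It therefore suffices to satisfy these
conditions in $\mathcal S$ for a finite family $\mathcal Y$ of lists with
positive means.

Add the list $(1)$ to $\mathcal Y$, and let $F$ be as in Lemma~\ref{lem:alt}.
Add also the lists $y^s$ for $s\in F$, which does not change $F$. If case (b)
of that lemma held, we could increase the two distinguished entries to $0$.
This would give lists with positive means whose union is symmetric, contrary
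to Step~1.

So case (a) holds. Its function $\psi$ satisfies $\psi(s)\leq\ell(s)\psi(1)$
for $s\in F$. As $\psi(\max F)=1$, we get $\psi(1)>0$. For any $t>0$, the
value $\psi(t)$ is either $0$ or equal to $\psi(s)$ for some $s\in F$ with
$s\leq t$. Hence $\psi/\psi(1)\in\mathcal S$, as required.

The dual mean satisfies the same assumptions, so $m$ also has a lower score.
Lemma~\ref{lem:scores} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
(1) We first show that $\varphi$ is strictly convex. Suppose that it is affine
on $[t-h,t+h]$ with $h>0$, and let $\mu=(\delta_t+\delta_{-t})/2$. The convex
function $s\mapsto\varphi(t-s)+\varphi(-t-s)$ is constant on $[-h,h]$, so it
is nonincreasing on $(-\infty,h]$. For large $T$, the function
$s\mapsto\varphi(T-s)$ is strictly decreasing there. Hence
$m((1-\eta)\mu+\eta\delta_T)\geq h$ for $\eta>0$, and (R2) gives
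$m(\mu)\geq h$. Using $-T$ we get $m(\mu)\leq-h$, a contradiction.

Every unknown alternative is compared with a reference. So $E$ is a strictly
convex function of $(x_i)_{i\in U}$ which tends to infinity at infinity, and
it has a unique minimizer $x$. For $i\in U$, the coordinate $x_i$ is the
unique minimizer of $t\mapsto\sum_{j\neq i}\varphi(b_{ij}+x_j-t)$, which gives
(\ref{eq:hre}). If $\varphi$ is differentiable, every solution of
(\ref{eq:hre}) is a stationary point of $E$, and hence equals $x$.

To prove the bound, replace $c_{ij}$ by $c_{ij}v_j/v_i$ and $w_i$ by
$w_i/v_i$. Then $|b_{ij}|\leq\ln S$, and $x_r=0$ for $r\in K$. The optimality
condition gives subgradients $g_{ij}=-g_{ji}\in\partial\varphi(e_{ij})$ such
that $G_i=\sum_{j\neq i}g_{ij}$ vanishes for $i\in U$. The sum of all $G_i$ is
zero, so $G_r\leq0$ for some $r\in K$. If $x_i>2\ln S$ for some $i\in U$, then
$e_{ij}<e_{rj}$ for $j\neq i,r$, and $e_{ir}<0<e_{ri}$. Strict convexity gives
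$0=G_i<G_r$, a contradiction. The lower bound is proved in the same way.

(2) By Lemma~\ref{lem:pattern} and duality we may assume that there is a
positive pattern. Choose $T>0$ so that all its distributions are supported in
$[-T,T]$, and put $S=e^T$. Split the alternatives into classes $V_i$ of sizes
$\alpha_in+O(1)$. For $u<v$ with $u\in V_i$ and $v\in V_j$, draw $b_{uv}$
independently from $\kappa_{ij}$, and put $b_{vu}=-b_{uv}$.

The off-diagonal entries of a row $u\in V_i$ are independent, and the expected
frequency of a value $t$ among them is $\rho_i(\{t\})+O(1/n)$. By Hoeffding's
inequality, the frequency deviates from its expectation by more than
$n^{-1/4}$ with probability at most $2e^{-\sqrt n}$. There are $n$ rows and a
fixed number of values. We can therefore fix matrices $C^{(n)}$ in which all
these frequencies are $\rho_i(\{t\})+o(1)$, uniformly over the rows.

Given $L$, put $t_0=-T-\ln L$. By (R2) there is a rational $\eta\in(0,1)$ with
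\begin{equation}\label{eq:eta}
m\bigl((1-\eta)\rho_i+\eta\delta_{t_0}\bigr)>0\qquad\text{for all } i.
\end{equation}
Let $\theta$ be $\eta/2$ times the smallest positive mass occurring in the
$\rho_i$. Let $n$ be large and $|K|\leq\theta n$. Then in every row
$u\in V_i$, each value $t$ occurs at least $(1-\eta)\rho_i(\{t\})(n-1)$ times
in the columns from $U\setminus\{u\}$.

Suppose that $x$ is a solution with $\max x-\min x\leq\ln L$. Let $u$ minimize
$x_u$ over $U$, and let $u\in V_i$. All residuals in row $u$ are at least
$t_0$, and $e_{uv}\geq b_{uv}$ for $v\in U\setminus\{u\}$ by
Remark~\ref{rem:min}. Thus the distribution of $e_u$ dominates the one in
(\ref{eq:eta}). This gives $m(e_u)>0$, a contradiction.

If $M$ is resistant, one $\eta$ satisfies (\ref{eq:eta}) for all $t_0$. Then
$\theta$ and $n_0$ do not depend on $L$.
\end{proof}

\begin{example}
For $q\leq0\leq p$ with $p\neq q$, the Gini mean
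\[
M(v)=\Bigl(\sum_jv_j^p\Big/\sum_jv_j^q\Bigr)^{1/(p-q)}
\]
is regular. A regular variational mean has a strictly convex even loss, so it
satisfies $m(t,-t)=0$. Here this forces $q=-p$. Conversely, for $q=-p$ the
mean is variational with loss $\cosh(pt)$. Thus the arithmetic mean
($p=1$, $q=0$) and the harmonic mean ($p=0$, $q=-1$) both fall under case (2).
The square root of their product ($p=1$, $q=-1$) falls under case (1).
\end{example}

\begin{example}
Let $m(\mu)$ be the average of the quantile function of $\mu$ over
$[1/4,3/4]$. Then $M$ is the interquartile geometric mean. It is resistant and
satisfies $M(1/v)=1/M(v)$. The lists $(-1,-1,1,5)$ and $(-2,-2,2,2)$ both have
$m=0$, while their union has $m=1/4$. This is impossible for a strictly convex
loss, so $M$ is not variational. Hence, for all large $n$, there is a complete
matrix that no choice of at most $\theta n$ references makes solvable.
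\end{example}

\subsection{Matrices of a fixed order}

Theorem~\ref{thm:dichotomy} uses large matrices. For means that are strictly
increasing in each argument, a single small order already imposes a
variational structure.

A \emph{generator} is a continuous, strictly increasing odd function
$\psi:\R\to\R$. Let $m_\psi(y)$ be the unique $t$ with $\psi[y-t]=0$. This
defines a variational mean $M_\psi$, whose loss is a primitive of $\psi$.

\begin{thm}\label{thm:fixed}
Let $M$ be a strictly increasing mean. Fix $n$, and consider HRE for complete
$n\times n$ matrices with a single reference.
\begin{enumerate}
\item[(1)] Let $n\geq4$. Every such matrix has a solution which, up to
scaling, does not depend on the choice of the reference if and only if
$M=M_\psi$ on lists of length $n-1$, for some generator $\psi$.
\item[(2)] Let $n\geq5$. Every such input has an efficient solution if and
only if there is a generator $\psi$ such that
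\begin{equation}\label{eq:ordinal}
\sgn\bigl(M(v)-v_j\bigr)=\sgn\bigl(M_\psi(v)-v_j\bigr)
\end{equation}
for all lists $v$ of length $n-1$ and all $j$.
\end{enumerate}
\end{thm}

Both parts follow from the next lemma. Its proof reads the complete graph on
four vertices as an associative law. This idea is known from the theory of
quasigroups and matroid representations; see \cite{Matus}. Rows of a matrix
are taken without their diagonal entries.

\begin{lem}\label{lem:additive}
Let $d\geq3$, and let $f:\R^d\to\R$ be continuous, symmetric and strictly
increasing in each argument. Suppose that no antisymmetric matrix of order
$d+1$ has $f>0$ on all rows, or $f<0$ on all rows. Then there is a generator
$\psi$ with $\sgn f(y)=\sgn\psi[y]$ for all $y$.
\end{lem}

\begin{proof}
We first note the following property of antisymmetric matrices of order $d+1$:
\begin{equation}\label{eq:closure}
\text{if $f\geq0$ on all rows, or $f\leq0$ on all rows, then $f=0$ on all
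rows.}
\end{equation}
Indeed, suppose that $f\geq0$ on all rows and $f>0$ on one. Decrease the
entries of that row slightly, preserving antisymmetry. Then $f>0$ on all rows,
which is excluded. The other case is symmetric.

Below, short lists are padded with zeros. Matrices are antisymmetric, and
their unspecified entries are zero. The zero matrix gives $f(0)=0$. The matrix
with $b_{12}=b_{23}=b_{31}=t$ then gives $f(t,-t)=0$. Next, the matrix with
$b_{12}=r$, $b_{13}=b_{32}=s$ and $b_{14}=b_{42}=t$ gives
\begin{equation}\label{eq:odd}
f(r,s,t)=0\iff f(-r,-s,-t)=0.
\end{equation}

For $s,t>0$ put $s\oplus t=u$ if $f(s,t,-u)=0$. There is at most one such $u$,
and $u>s$ because $f(s,t,-s)>0$. The operation is commutative. We check the
assumptions of Theorem~\ref{thm:holder}.

If $s\oplus t=u$, $0<s'\leq s$ and $0<t'\leq t$, then
$f(s',t',-u)\leq0<f(s',t',-s')$. Continuity gives (H1). For $0<s<u$ we have
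$f(s,0,-u)<0<f(s,u,-u)$, which gives (H3). A bounded sequence as in (H4) would
increase to a limit $u$ with $f(u,s,-u)=0$, and this is impossible.

For (H2), let $p=r\oplus s$ and $u=p\oplus t$. By (H1), $q=s\oplus t$ is
defined. Consider the matrix whose leading block is
\[
\begin{bmatrix}
0&-p&s&r\\
p&0&t&-u\\
-s&-t&0&q\\
-r&u&-q&0
\end{bmatrix}.
\]
By the definitions and (\ref{eq:odd}), $f$ vanishes on every row except
possibly the fourth. By (\ref{eq:closure}) it vanishes there too, so
$r\oplus q=u$.

Let $\psi$ be given by Theorem~\ref{thm:holder}, and let
$\omega=\sup\psi\in(0,\infty]$. By (H3), the range of $\psi$ is closed under
positive differences. It is uncountable, so it contains arbitrarily small
numbers. Repeated subtraction shows that it is dense in $(0,\omega)$. Since
$\psi$ is strictly increasing, its odd extension is a homeomorphism of $\R$
onto $(-\omega,\omega)$, and so it is a generator.

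We claim that $\psi[y]=0$ implies $f(y)=0$. Suppose first that $y$ has at most
three nonzero entries. If it has fewer than three, it has the form $(t,-t)$,
and we are done. Otherwise, by (\ref{eq:odd}), we may assume that $y=(s,t,-u)$
with $s,t,u>0$. Then $u>s$, so $u=s\oplus t'$ for some $t'$. Additivity gives
$\psi(t')=\psi(t)$. Thus $t'=t$ and $f(y)=0$.

For a general $y$, order the entries so that each $\psi(y_j)$ has a sign
weakly opposite to that of the preceding partial sum. This is possible because
the total is zero. The partial sums $P_j=\psi(y_1)+\dots+\psi(y_j)$ then lie
in $(-\omega,\omega)$, and $P_0=P_d=0$. Define a matrix with indices
$0,\dots,d$ by
\[
b_{0j}=y_j\quad(1\leq j\leq d),\qquad
b_{j,j+1}=\psi^{-1}(P_j)\quad(1\leq j<d).
\]
Each row $j\geq1$ has at most three nonzero entries, and the sum of $\psi$
over it is $-\psi(y_j)-P_{j-1}+P_j=0$. So $f$ vanishes on these rows. By
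(\ref{eq:closure}) it vanishes on row $0$, which proves the claim.

Finally, let $y$ be arbitrary and $t=m_\psi(y)$. The claim gives $f(y-t)=0$,
so $\sgn f(y)=\sgn t=\sgn\psi[y]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
(1) The property says that for every matrix some $x$ satisfies all $n$
equations $m(e_i)=0$. If $x_i$ is the smallest coordinate, then
$m(b_{ij}:j\neq i)\leq m(e_i)=0$. At the largest coordinate the opposite
inequality holds. So Lemma~\ref{lem:additive} applies to $f=m$ with $d=n-1$.
It gives $\psi[y-m(y)]=0$, that is, $m(y)=m_\psi(y)$.

Conversely, let $\varphi'=\psi$, and minimize $E$ subject to $x_n=0$. The
minimizer satisfies $\psi[e_i]=0$ for $i<n$. Since $\psi$ is odd,
$\sum_i\psi[e_i]=0$, so the last equation holds as well.

(2) Put $f(z)=m(z,0)$ for $z\in\R^{n-2}$. By symmetry and homogeneity,
(\ref{eq:ordinal}) is equivalent to
\begin{equation}\label{eq:slice}
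\sgn f(z)=\sgn\psi[z]\qquad\text{for all } z\in\R^{n-2}.
\end{equation}

Assume that efficient solutions always exist. Suppose that an antisymmetric
matrix of order $n-1$ has $f>0$ on all rows. Add the reference $n$, with
$x_n=0$ and $b_{in}=0$ for all $i$. In any solution the smallest unknown $x_i$
is positive, since otherwise $e_{ij}\geq b_{ij}$ for all $j$ and $m(e_i)>0$.
So $e_{nj}>0$ for all $j<n$, and every solution is inefficient by
Theorem~\ref{thm:bcc}, a contradiction. The case of $f<0$ on all rows is
excluded in the same way, with $W=U$. Lemma~\ref{lem:additive} with $d=n-2$
now gives (\ref{eq:slice}).

Conversely, assume (\ref{eq:slice}). We claim that there are no $x$ and no
nonempty $W\subseteq U$ with
\begin{equation}\label{eq:cut}
m(e_i)\geq0\quad\text{and}\quad e_{ij}<0\qquad\text{for all } i\in W,\
j\notin W.
\end{equation}
Indeed, for $i\in W$, increase to $0$ all the entries $e_{ij}$ with
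$j\notin W$. The new list has a positive mean and contains a zero, so
$\sum_{j\in W\setminus\{i\}}\psi(e_{ij})>0$ by (\ref{eq:slice}). Summing over
$i\in W$ gives $0>0$, which proves the claim.

The dual mean also satisfies (\ref{eq:slice}), so the claim holds for the dual
problem too. By Lemma~\ref{lem:escape}, a solution exists. If it were
inefficient, take $W$ from Theorem~\ref{thm:bcc}. If $W$ contains the
reference, then its complement satisfies (\ref{eq:cut}). If not, then $W$
satisfies (\ref{eq:cut}) in the dual problem. Both cases are impossible.
\end{proof}

\section{HRE with a general mean - the incomplete case}\label{sec:incomplete}

We now allow all irreducible matrices. In this section a mean need not be
regular or strictly increasing.

\subsection{Solvability for every input}

\begin{defn}
A mean is \emph{absorbing at $0$} if $M(v,s)\to0$ as $s\to0$, for every list
$v$. It is \emph{absorbing at $\infty$} if $M(v,s)\to\infty$ as $s\to\infty$,
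for every list $v$. It is \emph{robust} if it is absorbing at neither end.
\end{defn}

The arithmetic mean is absorbing only at $\infty$, and the geometric mean at
both ends. Medians and trimmed means are robust.

\begin{thm}\label{thm:all}
HRE with a mean $M$ has a solution for every input if and only if both of the
following conditions hold:
\begin{enumerate}
\item[(i)] $M$ is absorbing at $0$ or has an upper score;
\item[(ii)] $M$ is absorbing at $\infty$ or has a lower score.
\end{enumerate}
If either condition fails, there is an unsolvable input with a single
reference.
\end{thm}

\begin{proof}
Duality exchanges (i) and (ii).

Assume both conditions, and suppose that some input has no solution. By
duality we may assume that the conclusion of Lemma~\ref{lem:escape} holds for
$m$ itself. The graph is connected and $W$ contains no reference, so some
$i\in W$ is compared with some $j\notin W$. All entries of $e_i$ are bounded
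above, and one tends to $-\infty$. If $M$ is absorbing at $0$, then
$m(e_i)\to-\infty$, which contradicts $m(e_i)>0$. If $M$ has an upper score
$\psi$, then far enough along the sequence
\[
0\leq\sum_{i\in W}\psi[e_i]
=\sum_{i\in W}\ \sum_{j\in N_i\setminus W}\psi(e_{ij})<0.
\]
Here the terms inside $W$ cancel because $\psi$ is odd, and $\psi(t)<0$ for
all sufficiently negative $t$. This proves sufficiency.

For necessity we may assume that (i) fails. Put $m(y,-\infty)=\inf_tm(y,t)$.
Let $\mathcal P$ be the family of all lists with a positive mean that have at
least one real entry, at most one entry $-\infty$, and no entry $+\infty$.
Since $M$ is not absorbing at $0$, some value $m(y,-\infty)$ is finite. Adding
a constant to $y$, we obtain a list $y^0\in\mathcal P$ with an entry
$-\infty$.

The odd nondecreasing functions $\psi:[-\infty,\infty]\to[-1,1]$ with
$\psi(\infty)=1$ form a compact set under pointwise convergence. None of them
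satisfies $\psi[y]\geq0$ for all $y\in\mathcal P$. Indeed, the restriction of
such a function to $\R$ would be nonzero because $\psi[y^0]\geq0$, so it would
be an upper score. By compactness, the conditions are already incompatible for
some finite family $\mathcal Y\subseteq\mathcal P$ containing $y^0$.

Thus case (b) of Lemma~\ref{lem:alt} holds with $\max F=\infty$. It gives
lists $z^1,\dots,z^p\in\mathcal P$. Two of them contain $-\infty$, and all
their finite entries are split into pairs with sum zero. Number the pairs
$h=1,\dots,H$, and order the two entries within each pair.

We realize these lists as rows of a PC matrix by a cyclic covering
construction. The unknown alternatives are the pairs $(i,g)$, where
$1\leq i\leq p$ and $g$ is an integer modulo $2H+1$. If the $h$-th pair
consists of an entry $t$ of $z^i$ followed by an entry $-t$ of $z^{i'}$, put
\[
b_{(i,g),(i',g+h)}=t,\qquad b_{(i',g+h),(i,g)}=-t\qquad\text{for all } g.
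\]
The residues $\pm1,\dots,\pm H$ are distinct and nonzero. So no alternative is
compared with itself, and no comparison is defined twice. The entries assigned
to row $(i,g)$ are exactly the finite entries of $z^i$.

Add one reference. Compare it, with arbitrary results, with every $(i,g)$ for
which $z^i$ contains $-\infty$. Keep only the connected component of the
reference. Suppose that this input has a solution, and let $(i,g)$ be an
unknown alternative of the smallest weight. By Remark~\ref{rem:min}, its list
of residuals is entrywise at least $z^i$. The mean of this list is therefore
positive, a contradiction.
\end{proof}

Theorem~\ref{thm:all} also shows that the extra assumptions in
Theorem~\ref{thm:dichotomy} cannot be omitted.

\begin{example}
The square root of the product of the arithmetic and geometric means is
regular. It is not variational, since $m(t,-t)>0$ for $t\neq0$. It is
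absorbing at both ends, so HRE is always solvable. Hence, without resistance,
the conclusion of Theorem~\ref{thm:dichotomy}(2) cannot be strengthened to
nonexistence.

Next, the mean $m(y)=(\max y+\min y)/2$ satisfies (R1) but not (R2). It is not
variational, because $m(t,\dots,t,-t)=0$ for every $t$ and any number of
copies of $t$. It is absorbing at both ends, so solutions exist. Take a
complete matrix with $|b_{ij}|\leq T$ and one reference with $x_n=0$. At the
largest coordinate, if it belongs to an unknown alternative $i$, we have
$0=2m(e_i)\leq T+(T-x_i)$. So $x_i\leq2T$ for all $i$, and by symmetry
$x_i\geq-2T$. Hence (R2) cannot be dropped.
\end{example}

\subsection{Robust means}

Theorem~\ref{thm:all} and Lemma~\ref{lem:scores} give the following
characterization.

\begin{cor}\label{cor:robust}
HRE with a variational mean has a solution for every input. HRE with a robust
mean has a solution for every input if and only if the mean is variational.
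\end{cor}

The trimmed, winsorized and Hodges--Lehmann means, applied to logarithms, are
robust and \emph{power invariant}: they satisfy
$M(v_1^p,\dots,v_d^p)=M(v)^p$ for $p>0$. For such means, no threshold of the
kind found in \cite{SKM} can guarantee a solution.

\begin{cor}\label{cor:median}
Let $M$ be robust and power invariant. HRE has a solution for every input if
and only if $M$ is a median. Otherwise there is a PC matrix $[c_{ij}]$ with a
single reference such that HRE has no solution for any of the matrices
$[c_{ij}^p]$, $p>0$. In particular, HRE fails arbitrarily close to a
consistent matrix.
\end{cor}

\begin{proof}
Medians are variational, so they always give a solution. Conversely, suppose
that HRE is always solvable. By Corollary~\ref{cor:robust}, $M$ has a loss
$\varphi$. Since $M$ is not absorbing at $0$, there is a list $y$ with
$m(y,t)>0$ for all $t$. So the upper score $\psi=(\varphi'_++\varphi'_-)/2$
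satisfies $\psi(t)\geq-\psi[y]$ for all $t$. Being odd, it is bounded. Hence
$\varphi(pt)/p\to c|t|$ as $p\to\infty$, where $0<c=\sup\psi<\infty$.

By power invariance, $m(z)$ minimizes $t\mapsto\sum_j\varphi(p(z_j-t))/p$ for
every list $z$ and every $p>0$. In the limit it minimizes $\sum_j|z_j-t|$, so
$M$ is a median.

If $M$ is not a median, Theorem~\ref{thm:all} therefore gives an unsolvable
input with one reference. By homogeneity, the weight of this reference is
irrelevant. A solution $w$ for $[c_{ij}^p]$ would give the solution
$(w_i^{1/p})$ for $[c_{ij}]$. Finally, all known entries $c_{ij}^p$ tend to $1$
as $p\to0$.
\end{proof}

\begin{example}\label{ex:olympic}
Let $M$ discard one largest and one smallest argument and take the geometric
mean of the rest. Nothing is discarded from lists shorter than three. Let
$c_{ij}=q^{\beta_{ij}}$, where $q>1$ and
\[
[\beta_{ij}]=\left[\begin{array}{rrrrrrr}
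0&1&1&?&-4&?&?\\
-1&0&2&2&?&-8&?\\
-1&-2&0&4&4&-8&?\\
?&-2&-4&0&3&3&?\\
4&?&-4&-3&0&4&?\\
?&8&8&-3&-4&0&0\\
?&?&?&?&?&0&0
\end{array}\right].
\]
Let the seventh alternative be the reference. If $\beta_{67}$ is replaced by
$-\infty$, the trimmed averages of the known off-diagonal entries in the first
six rows are
\[
1,\quad\tfrac12,\quad\tfrac13,\quad\tfrac12,\quad\tfrac12,\quad\tfrac13.
\]
By Remark~\ref{rem:min}, an unknown alternative of the smallest weight always
has $m(e_i)\geq\frac13\ln q>0$. Thus there is no solution for any $q>1$,
although Harker's consistency index \cite{Harker} tends to $0$ as $q\to1$.
\end{example}

\section{Summary}

We have characterized the symmetric, monotone and homogeneous means for which
HRE is solvable for every irreducible input. Among robust means these are
exactly the minimizers of an even convex loss, and among robust power
invariant means they are exactly the medians.

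For regular means and complete matrices, the same variational property decides
how many references are needed. With it, one reference gives an error bound
that does not depend on the number of alternatives. Without it, some bounded
matrices require a positive fraction of the alternatives to be references if
the ratios of the weights are to stay bounded. The bound on the entries and
this fraction depend on the mean, and the compactness argument gives no
explicit values for them.

For strictly increasing means and one reference, complete matrices of order
four already suffice to force a variational structure on three arguments, if
the outcome is to be independent of the choice of the reference. For each
order from five on, Pareto efficiency holds exactly when the mean occupies the
same position among its arguments as some mean $M_\psi$.

\end{document}
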